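# Finding All Solutions of Randomly Perturbed Hammerstein Equations with a Bounded Continuous Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Hammerstein integral equations in the space of continuous functions on a cube. The kernel is continuous in the $L^1$ sense, and the nonlinearity is only continuous. For almost every right-hand side, in the sense of prevalence, each bounded set contains finitely many solutions. A two-step difference solver converges to each of them with R-order at least $1+\sqrt2$ from starting points that are close in a stronger norm. For a bounded nonlinearity and a small rough random perturbation of the right-hand side, a subdivision solver finds all solutions of the perturbed equation with any prescribed probability below one. Its expected number of exact operator evaluations and linear solves for accuracy $\varepsilon$ is $O(\log\log(1/\varepsilon))$. The constant does not depend on the modulus of continuity of the nonlinearity. For Riesz kernels of order less than one, it is exponential in a power of the inverse perturbation size, and the number of solutions can grow with the same power. For smooth kernels on an interval, the Hölder exponent $1/2$ is the threshold for perturbations that guarantee finiteness. In contrast, all positive quadrature discretizations of one equation can have infinitely many solutions for every right-hand side.

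**Keywords:** Hammerstein equation; non-differentiable operator; two-step solver; subdivision; prevalence; smoothed analysis

## 1. Introduction

Let $\Omega=[0,1]^d$, and let $X=C(\Omega)$ carry the maximum norm $\|\cdot\|$. Given $v\in X$, we consider the equation

$$H(x)\equiv x-v-Kg(\cdot,x)=0,\qquad (K\varphi)(s)=\int_\Omega Q(s,t)\varphi(t)\,dt. \tag{1}$$

Throughout, $g:\Omega\times\mathbb R\to\mathbb R$ is continuous, and $s\mapsto Q(s,\cdot)$ is continuous from $\Omega$ to $L^1(\Omega)$. This includes continuous kernels, their Volterra truncations, and the Riesz kernels $|s-t|^{\beta-d}$, $\beta>0$.

For an equation $F(x)+G(x)=0$ with differentiable $F$ and continuous $G$, Shakhno [1] and Argyros and Shakhno [2] studied the two-step solver

$$x_{k+1}=x_k-A_k^{-1}H(x_k),\qquad y_{k+1}=x_{k+1}-A_k^{-1}H(x_{k+1}). \tag{2}$$

There $H=F+G$, and $A_k$ is the sum of $F'((x_k+y_k)/2)$ and a divided difference $G(x_k,y_k)$. This solver extends the methods of Bartish [3] and Werner [4]. Its order $1+\sqrt2$ is proved under Lipschitz-type conditions on the divided differences. Yet the example that motivates [2] is Equation (1) with a fractional power in $g$, and such a power is not even Lipschitz continuous at zero.

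Reference [2] also raises the problem of finding all solutions. Subdivision [5,6] and continuation [7] do this for finite systems, and complexity bounds are available for smooth systems [8,9]. As observed in [2], these solvers do not give information about the equation in a Banach space. It is suggested there to apply them to a discretization.

We address both problems. A pointwise difference quotient of $g$ may be undefined where $x_k(t)=y_k(t)$, so we use (2) with

$$A_kh=h-K(D_kh),\qquad D_k=\frac{g(\cdot,\bar x_k+\delta_k)-g(\cdot,\bar x_k-\delta_k)}{2\delta_k},\qquad \bar x_k=\frac{x_k+y_k}{2}, \tag{3}$$

where the $\delta_k$ are positive numbers. Our results are the following.

* For almost every $v$, each bounded set contains finitely many solutions. The solver (2), (3) converges locally, in a stronger norm, to each of them with R-order at least $1+\sqrt2$ (Theorem 1).
* Suppose that $g$ is bounded and $v$ contains the random perturbation of Definition 3. Then all solutions can be found with high probability at expected cost $O(\log\log(1/\varepsilon))$. Of $g$, only a bound for $|g|$ enters the cost and the expected number of solutions (Theorem 2).
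* For smooth kernels on $[0,1]$ and bounded $g$, perturbations of any Hölder exponent below $1/2$ can guarantee finiteness. Perturbations of exponent above $1/2$ cannot (Theorem 3).

Example 2 shows that the corresponding finiteness statement is false for discretized equations.

The classical source of generic finiteness is the Sard–Smale theorem [10], which requires a continuously differentiable operator. The idea that an oscillating input smooths a nonlinearity is known as dither in control theory [11] and as regularization by noise for differential equations [12–15]. The closest work is that of Galeati and Gubinelli [14], who showed that almost every continuous additive perturbation regularizes an initial value problem. We borrow this idea, and our martingale decomposition is related to those in [12,16]. For an initial value problem, the conclusion is uniqueness, obtained by advancing in time. Equation (1) has in general no time direction and may have very many solutions, which must be counted and located. For this we use a Lyapunov–Schmidt reduction in the manner of Cesari [17] and the area formula. Cost is measured as in smoothed analysis [18]. To our knowledge, neither the finiteness theorem nor the complexity bound was previously known for general continuous $g$.

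Section 2 gives definitions and auxiliary lemmas. Section 3 treats convergence, and Section 4 the isolation of all solutions. Section 5 contains examples and the sharpness results, and Section 6 concludes.

## 2. Definitions and Auxiliary Lemmas

**Definition 1** [19,20]**.** A property holds for *almost every* $v\in X$ if it fails only on a universally measurable set $B$ for which there is a random element $W$ of $X$ with $\mathbb P(v^0+W\in B)=0$ for every $v^0\in X$.

Let $0=n_0<n_1<\cdots$ be integers with $n_{i+j}\ge n_i+n_j$. Grid $j$ divides $\Omega$ into $N_j=2^{dn_j}$ equal closed cubes, called cells. Thus $N_j\ge2^j$ and $N_{i+j}\ge N_iN_j$. We use the following notation:

* $V_j$ is the space of continuous functions that are multilinear on each cell;
* $P_j:X\to V_j$ is interpolation at the nodes;
* $M_j$ replaces a function by its mean on each cell;
* $\operatorname{osc}_j u$ is the largest oscillation of $u$ on a cell.

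We identify $V_j$ with the space of nodal values under the maximum norm. Its dimension is at most $2^dN_j$.

**Definition 2.** The grids are *admissible* if there is $C_0$ such that, for all $j$ and all bounded measurable $\varphi$,

$$\operatorname{osc}_j(K\varphi)\le C_02^{-j}\|\varphi\|,\qquad \|K(\varphi-M_j\varphi)\|\le C_02^{-j}\|\varphi\|. \tag{4}$$

Admissible grids always exist. Indeed, $s\mapsto Q(s,\cdot)$ is uniformly continuous and has compact range in $L^1$, so any sufficiently rapidly increasing sequence $n_j$ will do. We say that $K$ *has exponent* $\beta\in(0,1]$ if $n_j=\lfloor j/\beta\rfloor$ is admissible. This holds for $\beta$-Hölder kernels. It also holds for $|s-t|^{\beta-d}$ with $0<\beta<1$, whose $L^1$ modulus of continuity is $O(h^\beta)$.

We fix admissible grids and a $C^\infty$ probability density $\kappa$ supported in $[-1,1]$.

**Definition 3.** Let $w_j\in V_j$, $j\ge0$, be random functions all of whose nodal values are independent with density $\kappa$. Let $\sigma_0\ge\sigma_1\ge\cdots>0$ and $\sum_j\sigma_j\le1$. The *perturbation* of $v^0\in X$ is

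$$v=v^0+W,\qquad W=\sum_{j\ge0}\sigma_jw_j .$$

It is *rough* if there is $j_0$ such that $\sigma_j\ge2^{-j/100}$ for all $j\ge j_0$.

For example, $\sigma_j=\sigma/(j+2)^2$ with $0<\sigma\le1$ gives a rough perturbation with $\|W\|\le\sigma$ and $j_0=O(\log(2/\sigma))$.

We use two classical results.

**Lemma 1** [21,22]**.**

*(a) If $\xi_1,\dots,\xi_n$ are independent, have mean zero and satisfy $|\xi_i|\le b$, then $\mathbb P(|\sum\xi_i|>y)\le2\exp(-y^2/(2nb^2))$.*

*(b) If $f$ is a Lipschitz map from an open subset of $\mathbb R^m$ to $\mathbb R^m$ and $S$ is a measurable subset of its domain, then*

$$\int_{\mathbb R^m}\#\{p\in S:f(p)=z\}\,dz=\int_S|\det f'(p)|\,dp .$$

For the rest of this section, $v$ is a rough perturbation of an arbitrary $v^0$, and

$$\|K\|\le1,\qquad |g|\le1. \tag{5}$$

For bounded $g$, this normalization is obtained by scaling. The letters $C,c,C_1,C_2,\dots$ denote positive constants that depend only on $d$, $C_0$ and $\kappa$.

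Define

$$\|u\|_j=\max\Big\{\|u\|,\ \sup_{i\ge j}2^{(i-j)/2}\operatorname{osc}_iu\Big\}.$$

These norms are equivalent and define one Banach space $E\subset X$. We set $\|\cdot\|_E=\|\cdot\|_0$. For $p\in V_j$ and $i\ge j$, we have $\operatorname{osc}_ip\le d\,2^{j-i}\operatorname{osc}_jp$. Also, both $\|u-P_ju\|$ and $\operatorname{osc}_jP_ju$ are at most $\operatorname{osc}_ju$. With (4), this gives

$$\|P_ju\|_j\le2d\|u\|,\qquad \|K\varphi\|_j\le C\|\varphi\|,\qquad \|(I-P_j)K\varphi\|_j\le C2^{-j}\|\varphi\|. \tag{6}$$

With $x=v+u$, Equation (1) becomes

$$u=\Phi(u),\qquad \Phi(u)=Kg(\cdot,v+u),$$

and every solution $u$ belongs to $E$. We shall show that $\Phi$ is smooth on a large ball of $E$. Set

$$g_l(t,a)=\mathbb E\,g\Big(t,a+\sum_{n>l}\sigma_nw_n(t)\Big),\qquad v_l=v^0+\sum_{n\le l}\sigma_nw_n,\qquad \Phi_l(u)=Kg_l(\cdot,v_l+u).$$

At each $t$, some nodal basis function of $V_{l+1}$ is at least $2^{-d}$. Integrating first over the corresponding nodal value and differentiating its density, we obtain

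$$|\partial_a^kg_l(t,a)|\le C\sigma_{l+1}^{-k},\qquad 0\le k\le4. \tag{7}$$

This estimate does not use roughness. It shows that $\Phi_l:E\to E$ is of class $C^3$, with

$$\Phi_l^{(k)}(u)[h_1,\dots,h_k]=K\big(\partial_a^kg_l(\cdot,v_l+u)\,h_1\cdots h_k\big).$$

Since $g$ is continuous, $g_l(t,v_l(t)+a)\to g(t,v(t)+a)$ uniformly for $t\in\Omega$ and bounded $a$.

For $l\ge1$, put $z_l=\sum_{n\le l/4}\sigma_nw_n$ and

$$\Delta_l(t,a)=g_l\big(t,v_l(t)-z_l(t)+a\big)-g_{l-1}\big(t,v_{l-1}(t)-z_l(t)+a\big).$$

Then $\Phi_l(u)-\Phi_{l-1}(u)=K\Delta_l(\cdot,u+z_l)$. Let $R=6d+1$, and let $\mathcal G_l$ be the event

$$\|M_{\lfloor l/2\rfloor}\partial_a^k\Delta_l(\cdot,a)\|\le\sigma_{l+1}^{-k}2^{-l/8}\quad\text{for }0\le k\le3,\ |a|\le R+1. \tag{8}$$

It will be important that $\mathcal G_l$ does not involve $w_n$ for $n\le l/4$. Set $\mathcal A_L=\bigcap_{l>L}\mathcal G_l$.

**Lemma 2.** *For $l\ge\max\{j_0,1\}$, we have $\mathbb P(\mathcal G_l^c)\le C\exp(-cN_{\lfloor l/4\rfloor})$.*

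**Proof.** Condition on $w_0,\dots,w_{l-1}$, and put $i=\lfloor l/2\rfloor$. Since $g_{l-1}(t,a)=\mathbb E\,g_l(t,a+\sigma_lw_l(t))$, the variable $\partial_a^k\Delta_l(t,a)$ has mean zero.

A cell of grid $i$ consists of $N_l/N_i\ge N_i$ cells of grid $l$. Divide them into $2^d$ equal classes according to the parities of their indices. Cells of one class have no common node, so the means of $\partial_a^k\Delta_l(\cdot,a)$ over them are independent. By (7) and Lemma 1(a), the mean over the large cell exceeds half of the bound in (8), in absolute value, with probability at most $C\exp(-cN_i2^{-l/4})$.

By (7), it suffices to check this halved bound for values of $a$ with spacing $c\sigma_{l+1}2^{-l/8}$. There are at most $C2^l$ such values. Since $2^l\le2N_i^2$, summation over these values, the cells and $k$ gives

$$\mathbb P(\mathcal G_l^c)\le CN_i^3\exp(-cN_i^{1/2}).$$

The factor $N_i^3$ is absorbed by changing the constants, and $N_i^{1/2}\ge N_{\lfloor l/4\rfloor}$. $\square$

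**Lemma 3.** *There are $C_1,C_2$ with the following property. Let*

$$L\ge\max\{j_0,C_1\},\qquad \mu=\sigma_{L+1},\qquad j=\lceil\log_2(C_2/\mu)\rceil. \tag{9}$$

*Then $j\le L/8$. On the event $\mathcal A_L$, the map $\Phi$ is of class $C^3$ from $U=\{\|u\|_j<R\}$ to $E$. In the norm $\|\cdot\|_j$ and the associated operator norms, it satisfies on $U$*

$$\|\Phi^{(k)}(u)\|\le C\mu^{-3}\quad(k\le3),\qquad \|(I-P_j)\Phi(u)\|_j\le\tfrac12,\qquad \|(I-P_j)\Phi'(u)\|\le\tfrac12. \tag{10}$$

*Moreover, if $h\in E$ and $u+a\in U$ for all real $|a|\le\delta$, then*

$$K\Big(\big[g(\cdot,v+u+\delta)-g(\cdot,v+u-\delta)\big]h\Big)=\int_{-\delta}^{\delta}\Phi'(u+a)h\,da. \tag{11}$$

*These statements remain true if $w_j$ is replaced by zero.*

**Proof.** Once $C_2$ is fixed, roughness gives $j\le1+\log_2C_2+(L+1)/100\le L/8$ if $C_1$ is large.

Let $l>L$, $i=\lfloor l/2\rfloor$, $u\in U$, $k\le3$ and $\|h_1\|_j,\dots,\|h_k\|_j\le1$. Put

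$$\varphi=\partial_a^k\Delta_l(\cdot,u+z_l)\,h_1\cdots h_k .$$

On each cell of grid $i$, the functions $u,z_l,h_1,\dots,h_k$ oscillate by at most $C2^{-l/8}$. Replace them by their values at one vertex of the cell, and use (7) and (8). This gives

$$\|\varphi\|\le C\sigma_{l+1}^{-4},\qquad \|M_i\varphi\|\le C\sigma_{l+1}^{-4}2^{-l/8}.$$

By (4), $\|K\varphi\|\le C\sigma_{l+1}^{-4}2^{-l/8}$. Bounding a minimum by a geometric mean, we get for every $n$

$$\operatorname{osc}_n(K\varphi)\le\min\{2\|K\varphi\|,\ C_02^{-n}\|\varphi\|\}\le C\sigma_{l+1}^{-4}2^{-l/16}2^{-n/2}.$$

Since $1/16-4/100>1/50$, it follows that

$$\|(\Phi_l-\Phi_{l-1})^{(k)}(u)\|\le C2^{-l/50}.$$

Thus $\Phi_l$ converges uniformly on $U$, together with three derivatives. Its limit is $\Phi$, because it converges to $\Phi$ in $X$. Applying (6) and (7) to $\Phi_L$ gives the first bound in (10). It also gives

$$\|(I-P_j)\Phi'(u)\|\le C\big(2^{-j}\mu^{-1}+2^{-L/50}\big),$$

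while (5) and (6) give $\|(I-P_j)\Phi(u)\|_j\le C2^{-j}$. Choosing first $C_2$ and then $C_1$ large proves (10).

Identity (11) holds with $g_l,v_l,\Phi_l$ in place of $g,v,\Phi$, and we pass to the limit. Finally, the only property of $w_j\in V_j$ that we used is $\|w_j\|\le1$. $\square$

With the parameters (9), write

$$P=P_j,\qquad m=\dim V_j,\qquad \Lambda=C_3\mu^{-3},\qquad T=(16\Lambda^2)^m. \tag{12}$$

We take $C_3\ge\max\{2304d,\|\kappa\|_\infty\}$ so large that $\Lambda$ bounds the derivatives in (10) and the next lemma holds.

**Lemma 4.** *On $\mathcal A_L$, for each $p\in V_j$ with $\|p\|<3$, the equation*

$$q=(I-P)\Phi(p+q) \tag{13}$$

*has a unique solution $q(p)\in\ker P$ with $\|q(p)\|_j\le1$. Successive substitution from zero has error at most $2^{-n}$ after $n$ steps, and $\|q(p)-q(\tilde p)\|_j\le\|p-\tilde p\|_j$. The map*

$$f(p)=p-P\Phi(p+q(p))$$

*satisfies $\|f'\|,\|f''\|\le\Lambda$ in the maximum norm. Its zeros lie in $[-1,1]^m$ and correspond bijectively to the solutions $v+p+q(p)$ of (1). If $\|f'(p)^{-1}\|\le4/\tau$ with $0<\tau\le1$, then*

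$$\big\|\big(I-\Phi'(p+q(p))\big)^{-1}\big\|\le\Lambda^2/\tau\quad\text{in }(E,\|\cdot\|_j). \tag{14}$$

**Proof.** By (6) and (10), the right side of (13) is a $\frac12$-contraction of the closed unit ball of $\ker P$ in $(E,\|\cdot\|_j)$ into its interior. The implicit function theorem gives $q\in C^3$, $\|q'\|\le1$ and $\|q''\|\le C\mu^{-3}$. The bounds for $f$ follow. Any fixed point $u$ of $\Phi$ satisfies $\|Pu\|\le1$ and $\|(I-P)u\|_j\le\frac12$, by (5) and (6). This proves the correspondence.

Let $B=\Phi'(p+q(p))$ and $y\in E$. Let $q_y\in\ker P$ solve $q_y-(I-P)Bq_y=(I-P)y$, so that $\|q_y\|_j\le C\|y\|_j$. The equation $(I-B)h=y$ is equivalent to

$$h=e+q'(p)e+q_y,\qquad e\in V_j,\qquad f'(p)e=Py+PBq_y .$$

It therefore has a unique solution, and $\|h\|_j\le C\Lambda\tau^{-1}\|y\|_j$. This gives (14). $\square$

Call a point $p$ *$\tau$-singular* if $\|f'(p)h\|<\tau$ for some $h\in V_j$ with $\|h\|=1$. Let $\mathcal N$ be the number of solutions of (1). This is a Borel function of $v$. Indeed, since $K$ is compact, the set of $v$ with $n$ solutions at mutual distances at least $1/k$ is closed.

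**Lemma 5.** *Fix all $w_n$ with $n\ne j$, and suppose that $\mathcal A_L$ holds. Let $\mathbb E_j$ denote expectation over $w_j$. Then, for $\tau,r>0$,*

*(a) $\mathbb E_j\,\mathcal N\le T$;*

*(b) $\mathbb E_j\,\#\{\tau\text{-singular zeros of }f\}\le\tau T$;*

*(c) $\mathbb E_j\operatorname{vol}\{p\in[-1,1]^m:\|f(p)\|\le4\Lambda r\}\le(2r)^mT$.*

**Proof.** Put $z=\sigma_jw_j$, and let $f_0$ be the reduced map with $w_j$ replaced by zero. Uniqueness in (13) gives

$$f(p)=f_0(p+z)-z\qquad(\|p\|<2).$$

The map $f_0$ does not depend on $z$, and $z$ has density at most $(\|\kappa\|_\infty/\sigma_j)^m\le\Lambda^m$. A zero of $f$ gives a preimage of $z$ under $f_0$ in $[-2,2]^m$. Since $|\det f_0'|\le\Lambda^m$, Lemma 1(b) bounds the expectation in (a) by $(4\Lambda^2)^m$.

At a $\tau$-singular point, choose an index $i$ with $|h_i|=1$. Replace column $i$ of the Jacobian by its product with $h/\tau$. This multiplies the determinant by $\pm1/\tau$ and produces a matrix of norm at most $2\Lambda$. Hence $|\det f_0'|\le\tau(2\Lambda)^m$ at such points, and (b) follows from Lemma 1(b).

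By Fubini's theorem, the expectation in (c) is at most

$$\int_{[-2,2]^m}\mathbb P\big(\|f_0(p)-z\|\le4\Lambda r\big)\,dp\le4^m(8\Lambda r)^m\Lambda^m=(2r)^mT.\qquad\square$$

## 3. Convergence

Put $\rho=1+\sqrt2$ and $t_k=2^{-\rho^k}$. Once Lemma 3 is available, the local analysis follows the classical pattern [1,2,4].

**Lemma 6.** *Equip $E$ with one of the norms $\|\cdot\|_i$. Let $x^*=v+u^*$ solve (1). Suppose that $\Phi$ is $C^3$ on the ball of radius $r_0\le1$ about $u^*$, where it satisfies (11) and $\|\Phi''\|,\|\Phi'''\|\le\Lambda$. Suppose also that $\|(I-\Phi'(u^*))^{-1}\|\le b$, and let $\Theta\ge\max\{6b\Lambda,1/r_0\}$. If*

$$\|x_0-x^*\|_i,\ \|y_0-x^*\|_i\le\frac1{4\Theta},\qquad 0<\delta_k\le\frac{t_k^2}{\Theta}, \tag{15}$$

*then the solver (2), (3) is well defined, and*

$$\|x_k-x^*\|_i\le t_k/\Theta,\qquad \|y_k-x^*\|_i\le t_k^{\sqrt2}/\Theta. \tag{16}$$

**Proof.** Regard $H$ as a map from $v+E$ to $E$. Set $a_k=\Theta\|x_k-x^*\|_i$ and $b_k=\Theta\|y_k-x^*\|_i$. Estimate (16) holds for $k=0$; assume it for $k$.

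By (11), $\|A_k-H'(\bar x_k)\|\le\Lambda\delta_k$. Hence $\|A_k-H'(x^*)\|\le1/(2b)$, and $\|A_k^{-1}\|\le2b$ on $E$. The operator $A_k$ is also invertible on $X$, by the Fredholm alternative, since its kernel lies in $E$.

The midpoint rule gives

$$\Big\|H(x_k)-H'\Big(\frac{x_k+x^*}2\Big)(x_k-x^*)\Big\|_i\le\frac{\Lambda}{24}\|x_k-x^*\|_i^3 .$$

Since $\bar x_k-(x_k+x^*)/2=(y_k-x^*)/2$, we obtain

$$a_{k+1}\le\tfrac13a_k\big(b_k+\Theta\delta_k+a_k^2\big)\le t_k^{1+\sqrt2}=t_{k+1}.$$

Expanding $H(x_{k+1})$ to first order about $x^*$ gives

$$b_{k+1}\le\tfrac13a_{k+1}\Big(\frac{a_k+b_k}2+\Theta\delta_k+a_{k+1}\Big)\le t_{k+1}t_k=t_{k+1}^{\sqrt2}.$$

All points used lie within distance $1/\Theta$ of $x^*$. $\square$

**Theorem 1.** *Let $g$ be continuous and let $s\mapsto Q(s,\cdot)\in L^1(\Omega)$ be continuous. Then, for almost every $v\in X$:*

*(i) every bounded subset of $X$ contains finitely many solutions of (1), and if $g$ is bounded, the total number of solutions is odd;*

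*(ii) for every solution $x^*$ there is a positive integer $\Theta$ such that, under conditions (15) in the norm of $E$, the solver (2), (3) is well defined and*

$$\|x_k-x^*\|\le\|x_k-x^*\|_E\le\Theta^{-1}2^{-(1+\sqrt2)^k},\qquad k=0,1,2,\dots$$

**Proof.** Take $\sigma_j=(j+2)^{-2}$ and any $v^0\in X$. Assume first (5). By Lemma 2 and the Borel–Cantelli lemma, almost surely $\mathcal A_L$ holds for some $L$ satisfying (9). By Lemma 5(a), and by Lemma 5(b) with $\tau\to0$, the map $f$ almost surely has finitely many zeros on $\mathcal A_L$, all with invertible Jacobian. Since $\|f(p)-p\|\le1$, the degree of $f$ on $(-2,2)^m$ is one. The number of zeros is therefore odd. Lemmas 3, 4 and 6, with the equivalence of the norms, give (ii).

In general, move a constant factor from $K$ to $g$ so that $\|K\|\le1$. If $|g|\le B$ with $B\ge1$, the substitution $x=B\tilde x$ gives (5). It replaces $W$ by $W/B$, which is still rough. If $g$ is unbounded, truncate its second argument to $[-n-1,n+1]$. This changes neither the solutions with $\|x^*\|\le n$ nor the iteration near them. We then intersect the resulting events over $n=1,2,\dots$.

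It remains to check measurability. The argument preceding Lemma 5, applied in closed balls, shows that (i) is a Borel property. Property (ii) fails exactly when there is a solution $x^*$ such that, for every integer $\Theta$, some data $(x_0,y_0,(\delta_k))$ satisfy (15) but violate the conclusion. The last condition is Borel in all its variables. Indeed, each iterate is continuous on the open set where it is defined, and $\|\cdot\|_E$ is lower semicontinuous on $X$. Analytic sets are preserved by projections and countable intersections. Hence the exceptional set is analytic, and so universally measurable. $\square$

**Remark 1.** Theorem 1 covers the motivating equation of [2] for all positive exponents, with any continuous extension of the powers to negative arguments. The solutions may vanish or change sign. It also covers nowhere differentiable $g$.

## 4. Isolation of All Solutions

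We now construct starting points for all solutions. An *operation* is an evaluation of $H$, the formation of one function $D_k$, or the solution of one linear equation with $A_k$. Operations are exact. Interpolation, linear combinations and finite-dimensional linear algebra are not counted. Since $\Phi(u)=u-H(v+u)$, Lemma 4 shows that $f(p)$ can be computed with error $\zeta<1$ in $O(\log(\Lambda/\zeta))$ operations on $\mathcal A_L$.

Let $\varepsilon,\eta\in(0,1)$. With the notation (9) and (12), put

$$\tau=\frac{\eta}{3T},\qquad n_*=\Big\lceil\log_2\frac{\Lambda^5}{\tau^2}\Big\rceil,\qquad r_*=\frac{12\tau}{\Lambda^4},\qquad \Theta=\frac{6\Lambda^3}{\tau}.$$

**Subdivision solver.** Begin with the single retained cube $[-1,1]^m$.

1. For $n=1,\dots,n_*$, divide each retained cube into $2^m$ cubes of half-width $r=2^{-n}$. At each center $p$, compute $f(p)$ with error at most $\Lambda r$. Retain the cube if the computed norm is at most $2\Lambda r$. Report failure if more than $3n_*T/\eta$ cubes are retained at one level.
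2. At each final center $p$, compute by forward differences a matrix $J$ with $\|J-f'(p)\|\le\tau/8$. Accept $p$ if $J$ is invertible and $\|J^{-1}\|\le2/\tau$.
3. Go through the accepted centers, discarding any that lies within $2r_*$ of one already kept.
4. For each kept center, compute $\tilde q$ with $\|\tilde q-q(p)\|_j\le1/(8\Theta)$. Run (2), (3) from $x_0=y_0=v+p+\tilde q$ with $\delta_k=t_k^2/\Theta$. Output $x_k$ as soon as $t_k\le\varepsilon$.

All inner iterations use the fixed numbers of steps that give the stated accuracies on $\mathcal A_L$. The solver also reports failure if some $A_k$ is singular. It uses the amplitudes $\sigma_j$ and the right-hand side $v$, but needs neither $W$ itself nor a modulus of continuity of $g$.

**Theorem 2.** *Assume (4) and (5), and let $v$ be a rough perturbation of any $v^0\in X$. There are constants $C,C_4$, depending only on $d,C_0,\kappa$, with the following property. Choose an integer*

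$$L\ge\max\{j_0,\ C_4\log\log(4/\eta)\},$$

*and define $\mu$ and $m$ by (9) and (12). Then:*

*(i) the expected number of solutions of (1) is at most $(2/\mu)^{Cm}$;*

*(ii) with probability at least $1-\eta$, the outputs of the subdivision solver correspond bijectively to all solutions of (1) in $X$, and each output is within $\varepsilon$ of its solution;*

*(iii) the expected number of operations is at most*

$$(2/\mu)^{Cm}\,\log^3(2/\eta)\,\log\log(4/\varepsilon).$$

**Proof.** Take $C_4$ so large that $L\ge C_1$ and, by Lemma 2, $\mathbb P(\mathcal A_L^c)\le\eta/3$.

(i) Write $j(l)$ and $T_l$ for the parameters belonging to level $l\ge L$. Up to a null set, the probability space is the union of $\mathcal A_L$ and the events $\mathcal A_l\cap\mathcal G_l^c$, $l>L$. Neither $\mathcal A_l$ nor $\mathcal G_l$ involves $w_{j(l)}$. Lemma 5(a) therefore gives

$$\mathbb E\,\mathcal N\le T+\sum_{l>L}T_l\,\mathbb P(\mathcal G_l^c).$$

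By roughness, $\log T_l\le ClN_{j(l)}$. Since $j(l)\le l/8$, we also have $N_{\lfloor l/4\rfloor}\ge2^{l/8-1}N_{j(l)}$. By Lemma 2, the series is bounded by a constant. This proves (i).

(ii) Suppose that $\mathcal A_L$ holds. A cube containing a zero of $f$ is always retained. On a retained cube of half-width $r$, we have $\|f\|\le4\Lambda r$. Lemma 5(c) thus bounds the expected number of retained cubes at each level by $T$.

By Markov's inequality, the probability that $\mathcal A_L$ holds and Step 1 fails is at most $\eta/3$. By Lemma 5(b), the probability that $\mathcal A_L$ holds and a $\tau$-singular zero exists is at most $\eta/3$. Exclude these two events.

Put $r_1=\tau/(8\Lambda)$, so that $3r_*\le r_1$ and $2^{-n_*}\le r_1$. On the ball of radius $r_1$ about a final center $p$, we have $\|f'-J\|\le\tau/4$. If the cube contains a zero, that zero is not $\tau$-singular. Hence $\|J^{-1}\|\le4/(3\tau)$, and $p$ is accepted.

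Conversely, let $p$ be accepted. The map $y\mapsto y-J^{-1}f(y)$ is a $\frac12$-contraction on this ball, and it moves $p$ by at most

$$\frac2\tau\cdot3\Lambda2^{-n_*}\le\frac{r_*}2 .$$

The ball therefore contains exactly one zero $p^*$. It satisfies $\|p-p^*\|\le r_*$ and $\|f'(p^*)^{-1}\|\le4/\tau$. Since $3r_*\le r_1$, two accepted centers determine the same zero exactly when their distance is at most $2r_*$. So Step 3 keeps one center for each solution.

For that center, Lemma 4 and $\Lambda\ge2304d$ give

$$\|x_0-x^*\|_j\le4dr_*+\frac1{8\Theta}\le\frac1{4\Theta}.$$

The unit ball about $u^*=x^*-v$ lies in $U$. By (14), Lemma 6 applies with $b=\Lambda^2/\tau$ and $r_0=1$. This proves (ii).

(iii) Outside $\mathcal A_L$, the stopping rule limits the number of cubes. Hence the expected number passed on from any level is at most

$$T+\frac\eta3\cdot\frac{3n_*T}{\eta}=(1+n_*)T .$$

Each test in Step 1 costs $O(n_*)$ operations. In Step 2, take the difference step $h=\tau/(8m\Lambda)$ and evaluate $f$ with error $\zeta=\tau h/(32m)$. The matrix error is at most $m(\Lambda h/2+2\zeta/h)=\tau/8$, and the cost is $O(mn_*)$ per center. Step 4 costs $O(n_*+\log\log(4/\varepsilon))$ per center.

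The total expectation is therefore at most $C2^mn_*^3T\log\log(4/\varepsilon)$. Since $n_*\le C(m\log\Lambda+\log(2/\eta))$, assertion (iii) follows. $\square$

**Corollary 1.** *Assume (5), let $K$ have exponent $\beta$, and take $\sigma_j=\sigma/(j+2)^2$ with $0<\sigma\le1$. Then*

$$\mathbb E\,\mathcal N\le\exp\big(C\sigma^{-d/\beta}\log^{1+2d/\beta}(2/\sigma)\big). \tag{17}$$

*Put $\ell=\log(2/\sigma)+\log\log(4/\eta)$. All solutions are found to accuracy $\varepsilon$, with probability at least $1-\eta$, in an expected number of operations at most*

$$\exp\big(C\sigma^{-d/\beta}\ell^{1+2d/\beta}\big)\log\log(4/\varepsilon).$$

*Here $C$ may also depend on $\beta$, but not on $g$ or $v^0$.*

**Proof.** We can take $L\le C\ell$ in Theorem 2. Then $\mu\ge c\sigma/\ell^2$, $m\le C\mu^{-d/\beta}$ and $\log(2/\mu)\le C\ell$. For (17), take $\eta=1/2$. $\square$

**Remark 2.** The solver lists the solutions of the perturbed equation. Its guarantee is probabilistic: $g$ and $v^0$ are fixed before $W$ is drawn, and the event $\mathcal A_L$ is not verified.

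## 5. Examples and Sharpness

In this section, constants may depend on the fixed kernel and exponents. The first example shows that the power $\sigma^{-d/\beta}$ in (17) cannot be lowered.

**Example 1.** Let $Q(s,t)=c_0|s-t|^{\beta-d}$ with $0<\beta<1$, where $c_0>0$ is chosen so that $\|K\|\le1$. *For every small $\sigma$, there is a continuous $g$ with $|g|\le1$ such that (1) has at least $\exp(c\sigma^{-d/\beta})$ solutions whenever $\|v\|\le\sigma$.*

Choose a nonzero continuous function $\varphi$ supported in the unit ball, with $|\varphi|\le1$. Let it be odd in $t_1$, nonnegative for $t_1>0$, and zero near $t_1=0$. Put $Y=c_0|\cdot|^{\beta-d}*\varphi$.

By reflection, $Y(s)$ has the sign of $s_1$. Hence $|Y|\ge4b$ on the support of $\varphi$ for some $b>0$. Since $\varphi$ has mean zero, $Y(s)=O(|s|^{\beta-d-1})$ at infinity. For a sufficiently large $D>2$, therefore,

$$\sum_{\nu\in D\mathbb Z^d\setminus\{0\}}|Y(s-\nu)|\le b\qquad(|s|\le1).$$

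Define $h$ by $bh^\beta=\sigma$. Take the functions $\varphi_\nu(t)=\varphi(t/h-\nu)$, $\nu\in D\mathbb Z^d$, whose supports lie in $\Omega$. There are at least $ch^{-d}$ of them, and $K\varphi_\nu(s)=h^\beta Y(s/h-\nu)$. Set

$$g(t,a)=\max\{-1,\min\{1,a/\sigma\}\}\sum_\nu|\varphi_\nu(t)|.$$

For any signs $e_\nu=\pm1$, let $x=v+\sum e_\nu K\varphi_\nu$. Where $\varphi_\nu\ne0$, the function $x$ has the sign of $e_\nu\varphi_\nu$ and satisfies $|x|\ge2\sigma$. Thus $g(\cdot,x)=\sum e_\nu\varphi_\nu$, and $x$ solves (1). Different choices of signs give different solutions.

The remaining negative results use the following lemma.

**Lemma 7.** *Let $S_k$ be Lipschitz functions on $\mathbb R$ with periods $\pi_k\to0$ and $\sum\|S_k\|<\infty$. Suppose that, along a subsequence,*

$$\pi_k\Big(1+\sum_{l<k}\operatorname{Lip}S_l\Big)+\sum_{l>k}\|S_l\|=o(\operatorname{osc}S_k). \tag{18}$$

*Then the equation $a=\sum_kS_k(a)$ has infinitely many solutions.*

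**Proof.** Put $\phi(a)=\sum S_k(a)-a$. If $\phi$ has finitely many zeros, then it has an isolated zero $a^*$ at which it changes sign. Along the subsequence, uniformly for $|a-a^*|\le\pi_k$,

$$\phi(a)=S_k(a)-S_k(a^*)+o(\operatorname{osc}S_k).$$

Choose $a\in(a^*,a^*+\pi_k)$ with $|S_k(a)-S_k(a^*)|\ge\frac12\operatorname{osc}S_k$. For large $k$, the numbers $\phi(a)$ and $\phi(a-\pi_k)$ have the same sign. Their arguments approach $a^*$ from opposite sides, a contradiction. $\square$

**Example 2.** Let $Q\equiv1$, $\lambda_k=2^{k!}$ and

$$g(a)=\sum_{k\ge2}\lambda_k^{-1/2}\max\{0,\,1-k\operatorname{dist}(\lambda_ka,\mathbb Z)\}.$$

By Theorem 1, Equation (1) has finitely many solutions for almost every $v$. However, *for every $n$, all weights $\omega_i>0$ and every $(v_1,\dots,v_n)\in\mathbb R^n$, the discretized system*

$$x_i=v_i+\sum_{r=1}^n\omega_rg(x_r),\qquad i=1,\dots,n,$$

*has infinitely many solutions.*

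Indeed, the solutions are $x_i=v_i+a$, where $a=\sum_r\omega_rg(v_r+a)$. Let $S_k$ be the contribution of the $k$th term of $g$ to this sum. It has period $\lambda_k^{-1}$, and its maximum is at least $\omega_1\lambda_k^{-1/2}$. It is nonzero on at most a fraction $2n/k$ of a period, so its minimum is zero for $k>2n$. The left side of (18) is at most $\lambda_k^{-1+o(1)}$, and Lemma 7 applies.

Finally, we determine how rough a perturbation must be to guarantee finiteness.

**Theorem 3.** *Let $\Omega=[0,1]$.*

*(a) Let $Q\in C^\infty([0,1]^2)$ and $0<\alpha<1/2$. In Definition 3, take $n_j=j$ and $\sigma_j=\sigma2^{-\alpha j}$, so that $W$ is $\alpha$-Hölder continuous. For every $v^0\in X$ and every continuous $g$ with $|g|\le1$, Equation (1) with $v=v^0+W$ almost surely has finitely many solutions.*

*(b) Let $Q\equiv1$ and $1/2<\alpha\le1$. For every random element $v$ of $X$ with $\alpha$-Hölder continuous paths, there is a continuous $g$ with $|g|\le1$ for which (1) almost surely has infinitely many solutions.*

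**Proof.** (a) Constants here may also depend on $\sigma$, but not on $j$ or $l$. Choose $\gamma>0$ with $\alpha+2\gamma<1/2$. Fix a large $j$ and put $z=\sigma_jw_j$. For $l\ge j$, define

$$\psi_l(t,a)=g_l(t,v_l(t)-z(t)+a),\qquad \Psi(u)=Kg(\cdot,v-z+u).$$

These maps do not depend on $z$. Consider the convex set

$$\mathcal U=\{p+K\varphi:\ p\in V_j,\ \|p\|\le1,\ \|\varphi\|\le1\}.$$

The functions $K\varphi$ here are bounded in $C^r[0,1]$ for every $r$. A bounded subset of $C^r[0,1]$ has a uniform $\zeta$-net of cardinality $\exp(O(\zeta^{-1/r}))$ [23]. Hence $\mathcal U$ has a $2^{-l}$-net of cardinality at most $\exp(C2^{j+\gamma l})$.

For $l>j$, set

$$I_l(u,t)=\int_0^t\partial_a(\psi_l-\psi_{l-1})(s,u(s))\,ds .$$

Fix $u$ and a node $t$ of grid $l$, and condition on the earlier levels. Separating even and odd cells writes $I_l$ as two sums of at most $2^l$ independent terms of mean zero. By (7), each term is bounded by $C2^{(\alpha-1)l}$. Lemma 1(a) gives

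$$\mathbb P\big(|I_l(u,t)|>2^{j/2-\gamma l}\big)\le4\exp(-c2^{j+2\gamma l}).$$

The sum of these probabilities over the nets, the nodes and $l>j$ tends to zero as $j\to\infty$. Passing to arbitrary $u\in\mathcal U$ and $t$ adds at most $C2^{(2\alpha-1)l}$ to $|I_l|$. Also, $|\partial_a\psi_j|\le C2^{j/2}$. Thus, on an event independent of $z$ whose probability tends to one,

$$\Big|\int_0^t\partial_a\psi_l(s,u(s))\,ds\Big|\le C2^{j/2}\qquad(l\ge j,\ u\in\mathcal U,\ t\in[0,1]).$$

For $u,\tilde u\in\mathcal U$ and $h=u-\tilde u$, write

$$K\psi_l(\cdot,u)-K\psi_l(\cdot,\tilde u)=\int_0^1K\big(h\,\partial_a\psi_l(\cdot,\tilde u+\theta h)\big)\,d\theta .$$

Differentiate up to twice in the first variable of $Q$, integrate by parts in the second, and let $l\to\infty$. We obtain

$$\|\Psi(u)-\Psi(\tilde u)\|_{C^2}\le C2^{j/2}\|u-\tilde u\|_{W^{1,\infty}}.$$

Linear interpolation satisfies $\|(I-P_j)y\|_{W^{1,\infty}}\le C2^{-j}\|y\|_{C^2}$. So, for large $j$, the map $(I-P_j)\Psi$ has Lipschitz constant at most $\frac12$ on $\mathcal U$ in $W^{1,\infty}$. Consequently,

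$$\{u\in\mathcal U:(I-P_j)u=(I-P_j)\Psi(u)\}$$

is a Lipschitz graph $u(p)$ over a bounded subset of $V_j$. The map $p\mapsto p-P_j\Psi(u(p))$ extends to a Lipschitz map of $V_j$. By Lemma 1(b), almost every $z$ has finitely many preimages in that subset.

Each solution $x$ of (1) gives such a preimage through $u=x-v+z$, and different solutions give different preimages. Since $z$ has a density, there are almost surely finitely many solutions on our event. Letting $j\to\infty$ proves (a).

(b) Choose $\alpha'\in(1/2,\alpha)$, and put

$$\theta=\frac1{2\alpha'}<1,\qquad \gamma=\frac{1-\theta}2,\qquad \lambda_k=2^{k!},\qquad m_k=\lceil\lambda_k^{1/\alpha'}\rceil .$$

Divide $[0,1]$ into $m_k$ equal intervals. On each of them, let $\chi_k$ be a tent of height one multiplied by a uniform random sign. All signs are independent of each other and of $v$. Set

$$g(t,a)=c_0\sum_k\lambda_k^{-\gamma}\chi_k(t)\cos(\lambda_ka),$$

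with $c_0>0$ so small that $|g|\le1$. The solutions of (1) are $x=v+a$, where

$$a=\sum_kS_k(a),\qquad S_k(a)=c_0\lambda_k^{-\gamma}\operatorname{Re}(Z_ke^{\mathrm i\lambda_ka}),\qquad Z_k=\int_0^1\chi_k(t)e^{\mathrm i\lambda_kv(t)}dt .$$

Fix an $\alpha$-Hölder function $v$. For large $k$, the phase $\lambda_kv$ oscillates by at most one on each interval. So $Z_k$ is a sum of $m_k$ terms with independent signs and moduli at least $1/(4m_k)$. Hence

$$\mathbb E|Z_k|^2\ge\frac1{16m_k},\qquad \mathbb E|Z_k|^4\le3\big(\mathbb E|Z_k|^2\big)^2 .$$

The Cauchy–Schwarz inequality gives $\mathbb P\big(|Z_k|^2\ge1/(32m_k)\big)\ge1/12$. By independence, this event almost surely occurs for infinitely many $k$. For those $k$, we have $\operatorname{osc}S_k\ge c\lambda_k^{\gamma-1}$, whereas the left side of (18) is at most $\lambda_k^{-1+o(1)}$. Lemma 7 gives infinitely many solutions. By Fubini's theorem, some fixed choice of the signs works with probability one with respect to $v$. $\square$

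## 6. Conclusions

For almost every continuous right-hand side, a Hammerstein equation with a continuous nonlinearity has finitely many solutions in each bounded set. A two-step difference solver converges locally, in the norm of $E$, to each of them with R-order at least $1+\sqrt2$. For a bounded nonlinearity and a rough random perturbation, all solutions can be listed with high probability. The expected cost is doubly logarithmic in $1/\varepsilon$ and independent of the modulus of continuity of the nonlinearity. Finiteness can fail for every positive quadrature discretization of the same equation.

The bounds count exact operations in function space, and their constants are large; no bit complexity or practical efficiency is claimed. Theorem 3 leaves open the exponent $\alpha=1/2$. Its first part concerns finiteness only, and the rate and cost bounds are proved for the rough perturbations of Definition 3.
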